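# Diffusion with a travelling noise front: Sampling Kac spin glasses down to the Kauzmann temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mean-field glasses, diffusion-based samplers are stopped by a first-order transition of the denoising problem, at a temperature above the one where Langevin dynamics freezes. We prove that in finite dimension this ranking can be reversed. We study the spherical $p$-spin glass with Kac interactions and free boundaries, and let the noise level depend on the position, so that the sample is generated behind a travelling front. The first-order transition then disappears. The resulting algorithm samples the Gibbs measure in polynomial time, with inverse-polynomial error in total variation, at every temperature above the Kauzmann temperature. The length of the system may grow as a power of the number of spins. For large $p$, we prove that on the same systems Langevin dynamics needs a time exponential in the length, over a range of temperatures that extends down to the Kauzmann temperature.

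## I. Introduction

A diffusion model builds a sample by revealing it gradually through a noisy channel. It works as long as the partially revealed sample can be denoised efficiently. Ghio, Dandi, Krzakala and Zdeborová [1] computed when this is the case in several mean-field glasses.

For the spherical $p$-spin model at temperature $T$, their phase diagram is governed by the two functions

$$\xi(q)=\beta^2q^p,\quad \beta^2=\frac1{2T^2},\qquad\qquad \varphi(q)=-q-\log(1-q).$$

Comparing these functions and their derivatives on $(0,1)$ gives three temperatures.

| Condition | Range | Value for $p=3$ | Meaning in mean field |
|---|---|---|---|
| $\xi''<\varphi''$ | $T>T_{\rm tri}$ | $2/3$ | no transition along the denoising path |
| $\xi'<\varphi'$ | $T>T_d$ | $\sqrt{3/8}\approx0.612$ | Langevin dynamics relaxes |
| $\xi<\varphi$ | $T>T_K$ | $\approx0.586$ | no ideal glass |

Since $T_{\rm tri}>T_d$, diffusion is predicted to be worse than Langevin dynamics. The authors of [1] ask two questions. Can a better channel bring $T_{\rm tri}$ down to $T_d$? And does the obstruction survive in finite dimension? On the second question they note that nucleation makes denoising tractable on a lattice [2]. Nucleation, however, has a cost exponential in the number of spins within one interaction range. It therefore gives no efficient algorithm for Kac models, the finite-dimensional versions of mean-field glasses [3].

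We treat the two questions together. In a Kac model, a suitable channel takes diffusion past $T_d$ and all the way to the Kauzmann temperature $T_K$. Our contributions are the following.

- For every $T>T_K$ we construct a position-dependent noise schedule whose denoising path has no phase transition. It works for every shape of the sample.
- We turn this schedule into a polynomial-time sampler with total variation error $n^{-A}$, for any $A$, where $n$ is the number of spins per site (Theorem 1). The sample may have length up to $n^{1/10}$.
- We prove that below an absolute temperature $T_0$, Langevin dynamics in a chain relaxes only after a time exponential in its length (Theorem 2). For large $p$ one has $T_K<T_0$. Diffusion is then polynomial where Langevin dynamics is stretched-exponentially slow.

### A. Further related works

Rigorous diffusion samplers for spin glasses begin with El Alaoui, Montanari and Sellke [4]. For the mean-field spherical model, Huang, Montanari and Pham [5] proved sampling in total variation for $T>T_{\rm tri}$, and Huang, Mohanty, Rajaraman and Wu [6] did the same for simulated annealing. The Sherrington–Kirkpatrick model, whose transition is continuous, can now be sampled up to its critical point [7]. Shattering rules out stable samplers [8]. Zhou, Shutty, Sellke and Jordan [9] sample in part of a shattered phase of an Ising model, using decoding algorithms and linear algebra over $\mathbb F_2$. Our algorithm uses no algebraic structure and reaches the static transition.

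The idea of a moving front comes from spatial coupling [10, 11]. The closest antecedent is the work of Aref, Macris and Vuffray [12]. From simulations and the cavity method, they argued that decimation from one end of a spatially coupled code samples correctly down to about the condensation temperature. Theorem 1 proves a statement of this kind for the $p$-spin glass. Sliding noise schedules are also used in video generation [13].

The proofs borrow several ideas. We use Bolthausen's iteration and conditional second moment [14], conditioning on adaptively chosen subspaces as in Belius [15], and the area argument of coding theory and inference [16]. The backtracking walk is due to Sinclair and Jerrum [17], and versions with average-case guarantees appear in [18].

## II. The Kac $p$-spin model and its tilted measure

Fix integers $p\ge3$ and $d,w,M\ge1$. The sample is an arbitrary non-empty set of sites

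$$\Lambda\subset\{1,\dots,L\}\times\{1,\dots,M\}^{d-1}.$$

Each site $b$ carries $n$ spins under a spherical constraint, which we write as a unit vector $x_b\in\mathbb R^n$. We denote by $dx$ the product of the uniform probability measures. The vector of local overlaps is $x\cdot x'=(\langle x_b,x'_b\rangle)_{b\in\Lambda}$.

Spins interact within windows of side $w$. For $z\in\mathbb Z^d$, let $W_z=\Lambda\cap(z+\{0,\dots,w-1\}^d)$ and $x^{(z)}=w^{-d/2}(x_b)_{b\in W_z}$. Let the $G_z$ be independent tensors with i.i.d. standard Gaussian entries. The target distribution is

$$P_0(dx)\propto e^{H(x)}dx,\qquad H(x)=\beta\sqrt n\sum_z\big\langle G_z,(x^{(z)})^{\otimes p}\big\rangle. \tag{1}$$

The covariance of $H$ is $n\,\Xi(x\cdot x')$, where

$$\Xi(q)=\sum_z\xi\Big(w^{-d}\sum_{b\in W_z}q_b\Big).$$

We write $s_b=\partial_b\Xi$ and $S_{bb'}=\partial_b\partial_{b'}\Xi$. These are polynomials with non-negative coefficients.

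Given a profile $\gamma\in[0,\infty)^\Lambda$ of signal-to-noise ratios, a configuration $x^*$ is observed through

$$y_b=n\gamma_bx^*_b+\mathcal N(0,n\gamma_b\mathbb I).$$

Put $\mathcal H(x)=H(x)+\langle y,x\rangle$ and $\Xi_\gamma(q)=\Xi(q)+\sum_b\gamma_bq_b$. The posterior, or tilted measure, is

$$P_\gamma(dx)=\frac{\ell(x)\,dx}{Z},\qquad \ell(x)=e^{\mathcal H(x)-\frac n2\Xi_\gamma(\mathbf 1)},\qquad Z=\int\ell(x)\,dx. \tag{2}$$

With $F(u)=u/(1+u)$, the state evolution of this denoising problem reads

$$q^0=0,\qquad q^{j+1}_b=F\big(\gamma_b+s_b(q^j)\big). \tag{3}$$

## III. Sampling with a travelling front

### A. The noise schedule

For uniform $\gamma$ and far from the boundary, Eq. (3) is the mean-field recursion of [1], whose fixed point jumps when $T<T_{\rm tri}$. We proceed in the opposite order. We first prescribe a continuous path of fixed points, and then read off the side information that produces it. The only requirement is that this side information increases with time.

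**Lemma 1 (Travelling front).** *Let $T>T_K$. There exist $w_0$, $C$, $\lambda_0<1$ and a $C^1$ function $U$ on $\mathbb R$, depending only on $p$ and $T$, with $U(-\infty)=0$ and $C^{-1}e^\sigma\le U'(\sigma)\le Ce^\sigma$, such that the following holds. Put $U_b(t)=U(t-b_1/w)$ and $Q_b(t)=F(U_b(t))$. Then for all $w\ge w_0$, all $\Lambda$, $b$ and $t$,*

$$0\le\frac{d}{dt}s_b(Q(t))\le\lambda_0\,\frac{d}{dt}U_b(t). \tag{4}$$

Our schedule is

$$\bar\gamma_b(t)=U_b(t)-s_b(Q(t)),\qquad \gamma_b(t)=\min\{\bar\gamma_b(t),\Gamma\},\qquad \Gamma=n^{1/8}. \tag{5}$$

By construction, $Q(t)$ is a fixed point of (3) for the profile $\bar\gamma(t)$. By (4), $\bar\gamma$ is increasing and $\bar\gamma_b\ge(1-\lambda_0)U_b$. Near the boundary of $\Lambda$, the side information stands in for the missing neighbours. This lets the front enter the sample without having to nucleate.

### B. The algorithm

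Let $k_*=2n^3$, $\gamma^{(0)}=0$, and $\gamma^{(k)}=\gamma(-n+kn^{-2})$ for $1\le k\le k_*$. For $L\le n^{1/10}$ and large $n$,

$$\gamma^{(k_*)}=\Gamma\mathbf 1,\qquad n\sum_b\big(\gamma^{(k)}_b-\gamma_b^{(k-1)}\big)\le1. \tag{6}$$

At level $k$ the algorithm uses an estimate $\hat Z_k(y)$ of the partition function $Z_k(y)$ in (2).

- At level $0$ we take $\hat Z_0=1$.
- At the intermediate levels, $\hat Z_k$ is computed by message passing (Appendix E).
- At the last level, let $\mathcal K(y)$ be the set of $x$ with $\langle x_b,y_b\rangle\ge\frac{\sqrt3}{2}|y_b|$ for all $b$. If some $|y_b|<n\Gamma/2$, let $\mathcal K(y)$ be empty instead. We take $\hat Z_{k_*}=\int_{\mathcal K(y)}\ell\,dx$.

The diffusion is allowed to move backwards as well as forwards. This prevents the errors of these estimates from adding up along the sample.

> **Algorithm 1: Travelling-front diffusion with backtracking**
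>
> **Input:** the couplings and a stopping rate $\eta$.
>
> 1. Start from an empty stack. The level $k$ is the height of the stack, and $y$ is the sum of its entries.
> 2. With probability $\eta$, go to step 4.
> 3. With probability $1/2$, propose to push a fresh increment with independent blocks $\mathcal N\big(0,n(\gamma_b^{(k+1)}-\gamma_b^{(k)})\mathbb I\big)$. Otherwise propose to pop the last increment. Reject if the level would leave $\{0,\dots,k_*\}$, and otherwise accept with probability $\min\{1,\hat Z_{\rm new}/\hat Z_{\rm old}\}$. Go to step 2.
> 4. If $k<k_*$, go to step 1. If $k=k_*$, **return** a sample from the density proportional to $\ell$ on $\mathcal K(y)$.

## IV. Diffusion versus Langevin dynamics

### A. Sampling down to the Kauzmann temperature

We count operations on real numbers.

**Theorem 1.** *Let $p\ge3$, $T>T_K$ and $w\ge w_0(p,T)$. For all $d,M,A\ge1$ there is a constant $C$ such that the following holds, uniformly over $L\le n^{1/10}$ and over $\Lambda$. Algorithm 1, with a suitable $\eta$, can be implemented in $n^C$ operations, and with probability $1-o(1)$ over the couplings its output law $P_{\rm alg}$ satisfies*

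$$\|P_{\rm alg}-P_0\|_{\rm TV}\le n^{-A}.$$

In particular, the theorem covers every fixed finite region of $\mathbb Z^d$. We also show that message passing is asymptotically Bayes-optimal at every site and every time of the schedule (Lemma 5). The path therefore never meets the hard phase of [1].

### B. Failure of Langevin dynamics while diffusion succeeds

One might hope that a free surface also helps Langevin dynamics, by melting the glass from the outside. We show that at low temperature the melted depth grows at most logarithmically in time.

Take $d=1$ and $\Lambda=\{1,\dots,L\}$, and divide the chain into cells of $w$ consecutive sites. Langevin dynamics is the diffusion on the product of spheres with generator $n^{-1}(\Delta+\nabla H\cdot\nabla)$.

**Theorem 2.** *There is an absolute constant $T_0>0$ with the following property. Let $T_K<T\le T_0$, $w\ge w_0(p,T)$ and $8w\le L\le n^{1/10}$. Let $x(t)$ be Langevin dynamics started from $P_0$. There is $c=c(p,T,w)>0$ such that for any $t\le c\,2^{L/(4w)}$, with probability $1-o(1)$, the average of $\langle x_b(t),x_b(0)\rangle$ over the middle cell is at least $0.9$. For two independent samples from $P_0$, the same average tends to $0$ in probability.*

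Since $T_K^2=\sup_q q^p/(2\varphi(q))$ tends to $0$ as $p\to\infty$, the range of temperatures is non-empty for all large $p$. With $L=\lfloor n^{1/10}\rfloor$, the mixing time is at least $\exp(cn^{1/10})$, while Algorithm 1 runs in polynomial time.

## Conclusion

In a Kac glass, the first-order transition found in [1] is a property of the uniform noise schedule. A travelling schedule replaces it by a moving interface. Such an interface exists under the equal-area condition $\xi<\varphi$, which is much weaker than the pointwise condition $\xi''<\varphi''$. The mechanism recalls the layer-by-layer growth of ultrastable glasses by vapour deposition [19].

Our results have limits. The spins are spherical, the boundaries are free, the cross-section of the sample is fixed, and the polynomial has a large degree. We do not know whether backtracking can be dropped. We expect Theorem 2 to hold for all $T_K<T<T_d$, including $p=3$, but prove it only for $T\le T_0$. We make no claim below $T_K$.

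## Appendices

Throughout, $T>T_K$, $w\ge w_0$ and $n$ is large. Constants $C,c$ may depend on $p,T,w,d,M$, but not on $n$, $\Lambda$ or $t$. In particular $|\Lambda|\le Cn^{1/10}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in $\Lambda$ and $t$. We set

$$J=\lceil\log^2n\rceil,\qquad r=n^{-1/2}\log^4n,\qquad \delta_n=n^{-1/4}.$$

## Appendix A: Planting, conditioning and standard tools

**Two laws.** Under the *reference law* $\mathbb Q$, the couplings are standard Gaussian and the $y_b\sim\mathcal N(0,n\gamma_b\mathbb I)$ are independent of them. Under the *planted law* $\mathbb P$, we draw $x^*$ uniformly, shift $G_z$ by $\beta\sqrt n\,(x^{*(z)})^{\otimes p}$, and shift $y_b$ by $n\gamma_bx_b^*$. Thus

$$\mathcal H(x)=\mathcal H^\circ(x)+n\,\Xi_\gamma(x\cdot x^*),$$

where $\mathcal H^\circ$ has the reference law.

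The density of $\mathbb P$ with respect to $\mathbb Q\otimes dx^*$ is $\ell(x^*)$. Hence the data $(H,y)$ have density $Z$, and the posterior of $x^*$ is $P_\gamma$. A *replica* $x'$, drawn from $P_\gamma$ independently of $x^*$ given the data, is exchangeable with $x^*$. This is the Nishimori identity.

We call $H$ *regular* if every $G_z$ has injective norm at most $C\sqrt n$. By a net argument, this holds w.o.p. under both laws. Each term of (1) then has derivatives of order at most four bounded by $Cn$ on the product of unit balls. Each site appears in boundedly many terms.

**Conditioning.** Let $V=\bigoplus_bV_b$ with subspaces $V_b\subset\mathbb R^n$, and write $x=v+x^\perp$ with $v\in V$ and $x^\perp\perp V$. Define $R_V$ by

$$\mathcal H(x)=\mathcal H(v)+\langle\nabla\mathcal H(v),x^\perp\rangle+R_V(x).$$

With $\tau=x^\perp\cdot x'^\perp$, put

$$\mathcal C(x,x')=\Xi(v\cdot v'+\tau)-\Xi(v\cdot v')-\sum_bs_b(v\cdot v')\,\tau_b. \tag{A1}$$

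**Lemma 2.** *Let $0=V^0\subset V^1\subset\cdots$ be such subspaces. Let $\mathcal F_j$ be generated by $V^0,\dots,V^j$ and the values of $\mathcal H$ and $\nabla\mathcal H$ on $V^j$. Assume that $V^{j+1}$ is $\mathcal F_j$-measurable. Then, under $\mathbb Q$ and given $\mathcal F_j$, the process $R_{V^j}$ is centred Gaussian with covariance $n\mathcal C$. Under $\mathbb P$ and given $(\mathcal F_j,x^*)$, the same holds for the remainder of $\mathcal H^\circ$.*

*Proof.* Fix $V$, and choose orthonormal bases of the blocks adapted to it. The coefficients of distinct monomials of $\mathcal H$ are independent Gaussians. The values of $\mathcal H$ and $\nabla\mathcal H$ on $V$ determine exactly the monomials of degree at most one in $x^\perp$. The other monomials form $R_V$, which has covariance $n\mathcal C$.

For adaptive subspaces, use induction. Given $\mathcal F_j$, the space $V^{j+1}$ is fixed, and $\mathcal F_{j+1}$ reveals those monomials of $R_{V^j}$ that do not belong to $R_{V^{j+1}}$. Under $\mathbb P$, the functions $\mathcal H$ and $\mathcal H^\circ$ differ by a known function once $x^*$ is given. ∎

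We use three further facts.

**(T1) Spherical Laplace transform.** For $X$ uniform on the unit sphere of $\mathbb R^k$, let $M_k(u)=\mathbb Ee^{uX_1}$. Then

$$\frac{u^2}{2k}-\frac{u^4}{4k^3}\le\log M_k(u)\le\frac{u^2}{2k}.$$

Indeed, $a=(\log M_k)'$ solves $(u^{k-1}a)'=u^{k-1}(1-a^2)$. For $u\ge0$ this gives $a\le u/k$, and then $a\ge u/k-u^3/k^3$.

**(T2) An exponential moment.** Fix $\lambda<1$ and $C_1$. Suppose that $\log\mathbb Ee^{uX}\le(1+\delta_n)u^2/2+\delta_n$ for all real $u$. For $\varepsilon=\varepsilon(\lambda,C_1)$ small and $0\le\theta\le\lambda+\delta_n$,

$$\mathbb E\exp\Big(\frac\theta2X^2+C_1\min\Big\{\varepsilon X^2,\frac{|X|^3}{\sqrt n}\Big\}\Big)\le e^{C(\theta+\delta_n)}.$$

To see this, average over a Gaussian $u$ to get $\mathbb Ee^{\theta X^2/2}\le e^{\delta_n}(1-\theta(1+\delta_n))^{-1/2}$. By $e^Y\le1+Ye^Y$, the second term in the exponent adds at most $Cn^{-1/2}\,\mathbb E|X|^3e^{(\theta/2+C_1\varepsilon)X^2}\le Cn^{-1/2}$.

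**(T3) Log-concave integration and sampling** [20]. Let $\mathcal G$ be a concave function on a product of Euclidean balls in $\mathbb R^D$, given by an oracle, with $|\mathcal G|\le B$. In time polynomial in $D$, $B$ and $1/\delta$, one can estimate $\int e^{\mathcal G}$ within a factor $1\pm\delta$ with probability $1-\delta$. In the same time one can sample from the density proportional to $e^{\mathcal G}$ within total variation $\delta$.

## Appendix B: The travelling front and its state evolution

### 1. Proof of Lemma 1

Choose $T_+\in(T_K,T)$, and let $\xi_+$ be the function $\xi$ at temperature $T_+$. Then $\xi_+<\varphi$ on $(0,1)$. For a non-decreasing $q:\mathbb R\to[0,1]$, define

$$\bar q(z)=\int_z^{z+1}q,\qquad s[q](\sigma)=\int_{\sigma-1}^{\sigma}\xi_+'(\bar q(z))\,dz.$$

**Construction.** Monotone iteration from zero gives the minimal solution $q_N$ of

$$q(\sigma)=\mathbb 1_{\sigma\ge-N}\,F\big(e^\sigma+s[q](\sigma)\big).$$

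It is right-continuous, and non-decreasing in both $\sigma$ and $N$. The limit $q=\lim_Nq_N$ satisfies $q=F(U)$ with $U=e^\sigma+s[q]$.

**The front vanishes at $-\infty$.** Fix $\sigma_0>-N$ and let $\tilde q(\sigma)=q_N(\min\{\sigma,\sigma_0\})$. Let $a(z)=\int_z^{z+1}\tilde q$. By Fubini's theorem,

$$\int s[\tilde q]\,d\tilde q=\int\xi_+'(a(z))\,a'(z)\,dz=\xi_+(q_N(\sigma_0)).$$

Put $\kappa_N=q_N(\sigma_0+1)-q_N(\sigma_0)$. Since $F^{-1}=\varphi'$, on the support of $d\tilde q$ we have

$$s[\tilde q]\ge s[q_N]-C\kappa_N\ge\varphi'(\tilde q)-e^{\sigma_0}-C\kappa_N.$$

Moreover $\int\varphi'(\tilde q)\,d\tilde q\ge\varphi(q_N(\sigma_0))$, because $\varphi'$ is increasing and $\tilde q$ is right-continuous. Hence

$$\xi_+(q_N(\sigma_0))\ge\varphi(q_N(\sigma_0))-e^{\sigma_0}-C\kappa_N.$$

Let $N\to\infty$ and then $\sigma_0\to-\infty$. We obtain $\xi_+(q(-\infty))\ge\varphi(q(-\infty))$, so $q(-\infty)=0$.

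**Regularity.** We have $s[q](\sigma)\le Cq(\sigma+1)^2$, since $p\ge3$. For very negative $\sigma$ this gives $U(\sigma)\le e^\sigma+U(\sigma+1)/10$. Iterating, and using that $s[q]$ is bounded, we get $U\le Ce^\sigma$ on $\mathbb R$.

Next, $s[q]'(\sigma)=\xi_+'(\bar q(\sigma))-\xi_+'(\bar q(\sigma-1))$ is non-negative. Both it and its derivative are bounded by $C\min\{1,e^{2\sigma}\}$. So $e^\sigma\le U'\le Ce^\sigma$ and $|U''|\le Ce^\sigma$. It follows that $\log q$ and $\log q'$ are Lipschitz on $\mathbb R$.

**Discretization.** On the full lattice, with $\sigma=t-b_1/w$,

$$s_b(Q(t))=\frac1w\sum_{i=0}^{w-1}\xi'\Big(\frac1w\sum_{j=0}^{w-1}q\Big(\sigma+\frac{i-j}{w}\Big)\Big).$$

Its time derivative is a Riemann sum for $(T_+/T)^2s[q]'(\sigma)$. Each term is a product of values of $q$ and one value of $q'$. By the Lipschitz bounds, the sum is at most $e^{C/w}(T_+/T)^2U'(\sigma)$. Passing to $\Lambda$ only removes non-negative terms. This proves (4) for large $w$.

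Finally, $e^{-\sigma}U'$ is continuous and tends to $1$ at $\pm\infty$. We may replace it by a piecewise linear function with finitely many pieces that agrees with it up to a factor $1\pm\varepsilon$. Both sides of (4) change by a factor $1+O(\varepsilon)$. So $U$ can be taken to be an explicit function. ∎

### 2. Convergence and stability

Call a profile *admissible* if $\gamma=\gamma(t)+\delta\mathbf 1_b$ for some $t\in\mathbb R$, some site $b$ and $0\le\delta\le\delta_0$.

**Lemma 3.** *There exist $\delta_0>0$ and $\lambda<1$ such that the following hold for every admissible $\gamma$.*

*(a) The iterates (3) increase to a fixed point $q$, with $\|q-q^j\|_\infty\le C\lambda^{2j}$ and $\|q-Q(t)\|_\infty\le C(\delta+1/\Gamma)$. The vector $q$ is locally Lipschitz in $(t,\delta)$.*

*(b) Let $K_{bb'}=(1-q_b)^2S_{bb'}(q)$. There are weights $1\le\omega_b\le C$ with $K\omega\le\lambda\omega$.*

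*(c) If $\delta=0$, then $\sum_b(K\omega)_b\le C$.*

*Proof.* We first treat the profile $\bar\gamma(t)$. By monotonicity, its iterates stay below $Q(t)$. Since $\bar\gamma_b\ge(1-\lambda_0)U_b$, we have $q^1\ge Q(t-u_1)$ for a constant $u_1$. Suppose that $q^j\ge Q(t-u)$ with $u\le u_1$. By (4),

$$\bar\gamma_b(t)+s_b(q^j)\ge U_b(t-u)+(1-\lambda_0)\big(U_b(t)-U_b(t-u)\big)\ge U_b\big(t-(1-c)u\big).$$

The last step holds because $U'$ varies by a bounded factor on intervals of length $u_1$. As $\dot Q$ is bounded, the iterates converge geometrically to $Q(t)$.

Let $D=\mathrm{diag}(1-Q_b)$, $S=S(Q)$ and $\bar K=D^2S$. Since $\dot Q_b=(1-Q_b)^2\dot U_b$, inequality (4) says that $\bar K\dot Q\le\lambda_0\dot Q$. The symmetric non-negative matrix $DSD$ is similar to $\bar K$, so its operator norm is at most $\lambda_0$.

Therefore $\bar K^k=D(DSD)^{k-1}DS$ has entries at most $C\lambda_0^k$. It has at most $Ck$ non-zero entries per row. For $\lambda_1\in(\lambda_0,1)$, the vector $\omega=\sum_{k\ge0}\lambda_1^{-k}\bar K^k\mathbf 1$ thus satisfies $1\le\omega_b\le C$ and $\bar K\omega\le\lambda_1\omega$.

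Now let $\mathcal T$ be the map (3) for an admissible $\gamma$. It differs from the map for $\bar\gamma(t)$ by at most $\delta+1/\Gamma$ in sup norm, and both maps are $C$-Lipschitz. The Jacobian of $\mathcal T$ at $q$ is $(1-\mathcal T_b(q))^2S_{bb'}(q)$.

For small $\delta_0$, the map $\mathcal T$ is therefore a strict contraction of a fixed small ball around $Q(t)$, in the norm $\max_b|\cdot|/\omega_b$. Its iterates from $0$ enter this ball after a bounded number of steps. This gives (a) and (b).

If $\delta=0$, then $q\le Q(t)$. With $\sigma=t-b_1/w$, we get $\sum_{b'}S_{bb'}(q)\le C\min\{1,e^\sigma\}$, and $1-q_b\le1/(1+\gamma_b)$. Hence

$$(K\omega)_b\le Ce^{-|\sigma|}+C\Gamma^{-2}.$$

Summing over $b$ gives (c). ∎

## Appendix C: Message passing at finite size

Fix an admissible $\gamma$. Put $\alpha^j_b=(q^j_b-q^{j-1}_b)^{1/2}$ and $\Delta^j=s(q^j)-s(q^{j-1})$ for $j\ge1$, and $\Delta^0=\gamma$. All these numbers are positive.

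Start from $V^0=0$ and $m^0=0$, and let $\Pi_j$ be the projection orthogonal to $V^j$. Iterate

$$g^j=\Pi_j\nabla\mathcal H(m^j),\quad e_b^{j+1}=\frac{g^j_b}{|g^j_b|},\quad V_b^{j+1}=V^j_b\oplus\mathbb Re_b^{j+1},\quad m_b^{j+1}=m_b^j+\alpha_b^{j+1}e_b^{j+1}. \tag{C1}$$

Write $V=V^J$, $m=m^J$ and $\mathcal F=\mathcal F_J$. Note that $m\cdot m=q^J=q-O(\lambda^{2J})$. Let $v^*$ be the projection of $x^*$ on $V$.

**Lemma 4.** *Under $\mathbb P$, w.o.p., $|v^*_b-m_b|\le r$ and $|g^J_b|\le1$ for all $b$.*

*Proof.* **The exact recursion.** Let $a^j_b=\langle x^*_b,e^j_b\rangle$ and $\nu^j_b=|\Pi_jx^*_b|^2=1-\sum_{l\le j}(a_b^l)^2$. For two arrays $a,a'$, define

$$[a,a']_j=\Big(\sum_{l\le j}a^l_ba'^l_b\Big)_{b\in\Lambda},\qquad k_b(a,a')=s_b([a,a']_j)-s_b([a,a']_{j-1}).$$

For $j\ge1$ we have $\Pi_j\nabla\mathcal H(m^{j-1})=0$, so $g^j=\Pi_j(\nabla\mathcal H(m^j)-\nabla\mathcal H(m^{j-1}))$. The planted part of $g^j_b$ is $n\,k_b(a,\alpha)\,\Pi_jx_b^*$. The noise part is $\Pi_j\nabla R^\circ(m^j)$, where $R^\circ$ is the remainder of $\mathcal H^\circ$ for $V^{j-1}$. By Lemma 2 and (A1), it is isotropic in each block, with variance $n\Delta_b^j$ per coordinate. So, given $(\mathcal F_{j-1},x^*)$,

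$$\frac{g^j_b}{n\sqrt{\Delta^j_b}}=\kappa_b\,\Pi_jx^*_b+\zeta_b,\qquad \kappa_b=\frac{k_b(a,\alpha)}{\sqrt{\Delta_b^j}},\qquad \zeta_b\sim\mathcal N(0,\Pi_j/n). \tag{C2}$$

For $j=0$ the same holds with $\kappa_b=\sqrt{\gamma_b}$.

Let $\vartheta=n^{-1/2}\log n$. W.o.p., for all $b$ and $j\le J$, we have $\big||\zeta_b|^2-1\big|\le\vartheta$ and $|\langle\zeta_b,x^*_b\rangle|\le\vartheta(\nu_b^j)^{1/2}$. On this event,

$$a_b^{j+1}=\chi(\kappa_b,\nu_b^j)+O(\vartheta),\qquad \chi(\kappa,\nu)=\frac{\kappa\nu}{\sqrt{1+\kappa^2\nu}}.$$

Eq. (3) gives $\alpha_b^{j+1}=\chi\big(\sqrt{\Delta^j_b},1-q^j_b\big)$.

**Propagation of errors.** Put $\epsilon=a-\alpha$, $\epsilon_j=\max_b|\epsilon_b^j|$ and $E_j=\sum_{l\le j}\epsilon_l$. Then $\epsilon_1\le C\vartheta$. Let $j\ge1$ and suppose that $E_j\le1$. We have $|\partial_\kappa\chi|\le\nu$, $|\partial_\nu\chi|\le|\kappa|$ and $\Delta^j_b\le C\lambda^{2j}$. Therefore

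$$|\epsilon_b^{j+1}|\le\nu_b^j\,\Big|\kappa_b-\sqrt{\Delta^j_b}\Big|+C\lambda^jE_j+C\vartheta. \tag{C3}$$

The kernel $k_b$ is a polynomial with non-negative coefficients in the products $a^l_{b'}a'^l_{b'}$. So $k_b(a,a')=\langle\Psi(a),\Psi(a')\rangle$ for a polynomial map $\Psi$, and $|\Psi(\alpha)|^2=\Delta^j_b$. By Cauchy–Schwarz, $|\kappa_b|\le|\Psi(a)|\le C$, and

$$\Big|\kappa_b-\sqrt{\Delta^j_b}\Big|\le|\Psi(a)-\Psi(\alpha)|\le\sup_{\bar a}|D\Psi(\bar a)\epsilon|,$$

where $\bar a$ ranges over the segment from $\alpha$ to $a$.

The square of the last norm is a mixed second derivative of $k_b$. It equals $Y_j-Y_{j-1}$, where

$$Y_i=Ds_b([\bar a,\bar a]_i)\big[[\epsilon,\epsilon]_i\big]+D^2s_b([\bar a,\bar a]_i)\big[[\bar a,\epsilon]_i,[\bar a,\epsilon]_i\big].$$

With $h=\max_b|\bar a^j_b|\le C\lambda^j+\epsilon_j$, this gives

$$|D\Psi(\bar a)\epsilon|^2\le\sum_{b'}S_{bb'}([\bar a,\bar a]_j)\,(\epsilon_{b'}^j)^2+C\big(h^2E_j^2+h\,\epsilon_jE_j\big).$$

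Both $[\bar a,\bar a]_j$ and $1-\nu^j$ equal $q+O(\lambda^{2j}+E_j)$. Inserting these bounds in (C3),

$$|\epsilon^{j+1}_b|\le\Big(\sum_{b'}K_{bb'}(\epsilon^j_{b'})^2\Big)^{1/2}+C\sqrt{E_j}\,\epsilon_j+C\lambda^{j/2}E_j+C\vartheta.$$

Let $N_j=\max_b|\epsilon^j_b|/\sqrt{\omega_b}$, which is comparable to $\epsilon_j$. By Lemma 3(b),

$$N_{j+1}\le\big(\sqrt\lambda+C\sqrt{E_j}\big)N_j+C\lambda^{j/2}E_j+C\vartheta.$$

While $E_j$ is below a small constant, summing these inequalities yields

$$E_{j+1}\le C\sum_{l\le j}\lambda^{l/2}E_l+CJ\vartheta.$$

The discrete Gronwall inequality gives $E_{j+1}\le CJ\vartheta$. So $E_j$ does remain small, and $|v_b^*-m_b|\le E_J\le r$. Finally, (C2) gives $|g_b^J|\le Cn\lambda^J\le1$. ∎

## Appendix D: Bayes optimality and concentration of the overlap

Write $\hat x$ for the mean of $P_\gamma$.

**Lemma 5.** *Let $\gamma=\gamma(t)$, let $x'$ be a replica, and fix $\varepsilon>0$. Under $\mathbb P$, w.o.p., $\|x^*\cdot x'-q\|_\infty\le\varepsilon$ and $\max_b|\hat x_b-m_b|\le\varepsilon$.*

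*Proof.* **Step 1: the free entropy.** For admissible $\gamma$, put

$$f(\gamma)=\frac1n\mathbb E_{\mathbb P}\log Z=\frac12\Xi_\gamma(\mathbf 1)-\frac1nI(x^*;H,y),\qquad \Phi(\gamma)=\frac12\Big(\Xi_\gamma(q)-\sum_b\varphi(q_b)\Big).$$

We claim that $f-\Phi=o(1)$ uniformly. Note that we do not divide by $|\Lambda|$.

The expression defining $\Phi$ is stationary in $q$ at fixed points of (3). So $d\Phi=\frac12\sum_bq_b\,d\gamma_b$ along admissible paths. The I-MMSE identity [21] and Lemma 4 give

$$2\,\partial_{\gamma_b}f=\mathbb E|\hat x_b|^2\ge2\,\mathbb E\langle m_b,x^*_b\rangle-q_b^J\ge q_b-Cr.$$

Every admissible profile lies on an increasing admissible path from $0$ to $\Gamma\mathbf 1+\delta\mathbf 1_b$: follow the schedule up to time $t$, add $\delta\mathbf 1_b$, and continue. Along this path, $f-\Phi$ can decrease by at most $Cr|\Lambda|\Gamma=o(1)$. At the start, $\Phi=0$ and $f\ge0$. It remains to show that $f-\Phi\le o(1)$ at the end.

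There, by the first step in the proof of Lemma 4, $x_b^*$ lies w.o.p. in the cap $\{\langle x_b,e^1_b\rangle\ge\sqrt{F(\gamma_b)}-r\}$. This cap is determined by $y_b$ and has measure at most $((1+\gamma_b)^{-1}+2r)^{(n-1)/2}$. Fano's inequality gives

$$\frac1nI(x^*_b;y_b)\ge\frac12\log(1+\gamma_b)-C\Gamma r.$$

Since $I(x^*;H,y)\ge\sum_bI(x_b^*;y_b)$,

$$2f\le\Xi(\mathbf 1)+\sum_b\big(\gamma_b-\log(1+\gamma_b)\big)+o(1).$$

On the other hand, $(1-q_b)^{-1}$ lies between $1+\gamma_b$ and $C+\gamma_b$. Hence

$$2\Phi=\Xi(q)+\sum_b\big((1+\gamma_b)q_b+\log(1-q_b)\big)\ge\Xi(\mathbf 1)+\sum_b\big(\gamma_b-\log(1+\gamma_b)\big)-\frac{C|\Lambda|}{\Gamma}.$$

As $|\Lambda|/\Gamma\to0$, the claim follows.

**Step 2: the posterior mean.** Return to $\gamma=\gamma(t)$, and fix a site $b$ and a small $\delta>0$. Make two further independent observations $y^+,y^{++}$ of $x^*_b$, each with signal-to-noise ratio $\delta$. Let $Z^+$ and $\hat x^+$ correspond to the data $\mathcal D^+=(H,y,y^+)$, and let $Z^{++}$ correspond to all the data. Put

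$$X=\mathbb E[\log Z^{++}\mid\mathcal D^+]-\log Z^+.$$

This is the relative entropy of the conditional law of $y^{++}$ with respect to $\mathcal N(0,n\delta\mathbb I)$. That law has mean $n\delta\hat x_b^+$, so $X\ge n\delta|\hat x^+_b|^2/2$. By Step 1 and Lemma 3(a),

$$\mathbb EX\le n\delta(q_b+C\delta)/2+o(n).$$

Given $x^*$, both $\log Z^+$ and $\log Z^{++}$ are Lipschitz functions of standard Gaussians, with squared constant at most $Cn|\Lambda|\Gamma$. By rotation invariance their laws do not depend on $x^*$. So they are sub-Gaussian, and conditional expectation preserves this. It follows that $X\le\mathbb EX+n\delta^2$ w.o.p., and therefore $|\hat x_b^+|^2\le q_b+C\delta$ w.o.p.

By Lemma 4, $\langle m_b,x^*_b\rangle=q_b+o(1)$ w.o.p. Taking conditional expectations, the same holds for $\langle m_b,\hat x^+_b\rangle$. Hence, w.o.p.,

$$|\hat x^+_b-m_b|^2\le C\delta. \tag{D1}$$

**Step 3: the overlap.** Draw $x'$ from $P_\gamma$, independently of $(x^*,y^+)$ given $(H,y)$. The variable $\langle x_b',y^+/(n\delta)-x^*_b\rangle$ is centred Gaussian with variance $1/(n\delta)$. Its conditional expectation given $(\mathcal D^+,x')$ is $\langle x'_b,y^+/(n\delta)-\hat x^+_b\rangle$. Both are $o(1)$ w.o.p.

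Using (D1), and then the Nishimori identity with Lemma 4, we get w.o.p.

$$\langle x_b',x_b^*\rangle=\langle x_b',m_b\rangle+O(\sqrt\delta)=q_b+O(\sqrt\delta).$$

Choose $\delta$ small and take a union bound over $b$. This proves the first assertion. Averaging over $x^*$ and $x'$ gives $|\hat x_b|^2=q_b+O(\sqrt\delta)$. Since $\langle\hat x_b,m_b\rangle=q_b+o(1)$, the second assertion follows. ∎

**Lemma 6.** *Let $Z_0$ be the partition function at $\gamma=0$. Then $Z_0\to1$ in probability under $\mathbb Q$. Consequently, the laws of the couplings under $\mathbb P$ and $\mathbb Q$ are at total variation distance $o(1)$.*

*Proof.* Let $\mathcal A=\{\|x\cdot x'\|_\infty\le\varepsilon\}$, and let $\mathcal E$ be the event that $P_0^{\otimes2}(\mathcal A)\ge1-1/n$. Lemma 5 is uniform in $t$, so we may let $t\to-\infty$ in it. This gives $\mathbb E_{\mathbb Q}[Z_0\mathbb 1_{\mathcal E}]=\mathbb P(\mathcal E)\to1$. Also,

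$$(1-1/n)\,\mathbb E_{\mathbb Q}[Z_0^2\mathbb 1_{\mathcal E}]\le\iint_{\mathcal A}e^{n\Xi(x\cdot x')}dx\,dx'.$$

Since $|\Xi(q)|\le C\sum_b|q_b|^3$, (T1) and (T2) with $\theta=0$ bound the right side by $e^{C|\Lambda|\delta_n}\to1$, for small $\varepsilon$. So $Z_0\mathbb 1_{\mathcal E}\to1$ in $L^2(\mathbb Q)$. ∎

## Appendix E: Estimating the partition function

Let $\gamma=\gamma(t)$ and run (C1). For $v\in V$, put $g(v)=\Pi_J\nabla\mathcal H(v)$. By Lemma 2,

$$\bar\ell(x):=\mathbb E_{\mathbb Q}[\ell(x)\mid\mathcal F]=\exp\Big(\mathcal H(v)+\langle g(v),x^\perp\rangle+\frac n2\mathcal C(x,x)-\frac n2\Xi_\gamma(\mathbf 1)\Big).$$

Here $\mathcal C(x,x)$ depends only on $v$. Define

$$\mathcal B(\rho)=\{v\in V:\ \max_b|v_b-m_b|\le\rho\},\qquad \bar Z=\int_{v\in\mathcal B(4r)}\bar\ell(x)\,dx.$$

Then $\mathbb E_{\mathbb Q}\bar Z\le1$.

Suppose that $H$ is regular and $\max_b|g^J_b|\le1$. Then the $\mathcal F$-measurable event

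$$\mathcal E=\{|g_b(v)|\le\sqrt n\log^5n\ \text{ for all }b\text{ and all }v\in\mathcal B(4r)\}$$

holds. Integrating out $x^\perp$ with (T1), the image of $\bar\ell\,dx$ on $\mathcal B(4r)$ has Lebesgue density $e^{\mathcal G(v)+o(1)}$, where

$$\mathcal G(v)=\mathcal H(v)+\frac n2\big(\mathcal C(x,x)-\Xi_\gamma(\mathbf 1)\big)+\sum_b\Big[\log c_{n,J}+\frac{n-J-2}{2}\log(1-|v_b|^2)+\frac{(1-|v_b|^2)|g_b(v)|^2}{2(n-J)}\Big].$$

The explicit constant $c_{n,J}$ normalizes the $J$-dimensional marginal of the sphere.

The function $\mathcal G$ is a sum of $O(|\Lambda|)$ terms, each depending on boundedly many sites. On $\mathcal B(4r)$ we have $1-|v_b|^2\ge c/\Gamma$, so each term has third derivatives at most $Cn\Gamma^3$. Let $\mathcal G_2$ be the second-order Taylor polynomial of $\mathcal G$ at $m$. On $\mathcal B(4r)$,

$$|\mathcal G-\mathcal G_2|\le C|\Lambda|\,n\Gamma^3r^3=o(1). \tag{E1}$$

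**The estimator.** If $\max_b|g_b^J|\le1$ and $\mathcal G_2$ is concave, set

$$\hat Z=\int_{\mathcal B(4r)}e^{\mathcal G_2(v)}\,dv.$$

Otherwise set $\hat Z=0$. The coefficients of $\mathcal G_2$ are computable in polynomial time, and the integral is covered by (T3).

**Lemma 7.** *We have $\mathbb E_{\mathbb Q}[\hat Z\,\mathbb 1_{H\text{ regular}}]\le2$. Moreover, for every $B\ge1$,*

$$\mathbb P(Z>B\hat Z)\le C/B+n^{-\omega(1)}.$$

*Proof.* By (E1), for regular $H$ either $\hat Z=0$ or $\hat Z=(1+o(1))\bar Z$. This gives the first bound.

**Step 1: $\mathcal G_2$ is concave w.o.p. under $\mathbb P$.** Given $\mathcal F$, the density of $x^*$ is proportional to $\bar\ell$. By Lemma 4 and Markov's inequality, w.o.p. this law gives mass at least $1/2$ to $\{v\in\mathcal B(r)\}$.

Suppose that $\mathcal G_2$ is convex along some direction $h$, scaled so that $\max_b|h_b|=3r$. The sets $\mathcal B(r)$ and $\mathcal B(r)\pm h$ are disjoint subsets of $\mathcal B(4r)$, and

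$$e^{\mathcal G_2(v+h)}+e^{\mathcal G_2(v-h)}\ge2e^{\mathcal G_2(v)}.$$

By (E1), the mass of $\mathcal B(r)$ is then at most $1/3+o(1)$, a contradiction. Together with Lemma 4, this shows that $\hat Z\ge\bar Z/2$ w.o.p.

**Step 2: the conditional second moment.** Let $\mathcal A$ be the set of pairs $(x,x')$ with $v,v'\in\mathcal B(4r)$ and $\|\tau\|_\infty\le\varepsilon$, where $\tau=x^\perp\cdot x'^\perp$. We claim that for small $\varepsilon$, on $\mathcal E$,

$$\iint_{\mathcal A}\bar\ell(x)\,\bar\ell(x')\,e^{n\mathcal C(x,x')}dx\,dx'\le C\bar Z^2. \tag{E2}$$

On $\mathcal A$ we have $v\cdot v'=q+O(r)$. Expanding (A1),

$$\mathcal C(x,x')\le\frac12\sum_{b,b'}S_{bb'}(q)|\tau_b\tau_{b'}|+C\sum_b\big(r\tau_b^2+|\tau_b|^3\big).$$

Use $2|\tau_b\tau_{b'}|\le\tau_b^2\omega_{b'}/\omega_b+\tau_{b'}^2\omega_b/\omega_{b'}$. The double sum is then at most $\sum_b\theta_b\tau_b^2/(1-q_b)^2$, where $\theta_b=(K\omega)_b/\omega_b$. By Lemma 3, $\theta_b\le\lambda$ and $\sum_b\theta_b\le C$.

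Let $u_b,u_b'$ be the unit vectors along $x_b^\perp,x_b'^\perp$, and put $X_b=\sqrt n\,\langle u_b,u_b'\rangle$. Then $\sqrt n\,|\tau_b|\le|X_b|$, and $\sqrt n\,\tau_b=(1-q_b)(1+O(\Gamma r))X_b$. So on $\mathcal A$,

$$n\,\mathcal C(x,x')\le\sum_b\Big[\frac{\theta_b+\delta_n}{2}X_b^2+C\min\Big\{\varepsilon X_b^2,\frac{|X_b|^3}{\sqrt n}\Big\}\Big]. \tag{E3}$$

Condition on $v$ and $v'$. Under $\bar\ell\otimes\bar\ell$, all the $u_b,u_b'$ are independent. They lie on spheres in dimension $k=n-J$, with densities proportional to $e^{\langle h,u\rangle}$ and $e^{\langle h',u'\rangle}$, where $|h|,|h'|\le\sqrt n\log^5n$. By (T1), for every vector $a$,

$$\log\mathbb Ee^{\langle a,u_b\rangle}\le\frac{|a|^2+2\langle a,h\rangle}{2k}+\frac{|h|^4}{4k^3}.$$

Apply this first to $u_b$ with $a=\varsigma\sqrt n\,u_b'$, and then to $u_b'$ with $a=\varsigma\sqrt n\,h/k$. For all real $\varsigma$, we obtain

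$$\log\mathbb Ee^{\varsigma X_b}\le\frac{\varsigma^2n}{2k}+\frac{\varsigma^2n|h|^2}{2k^3}+\frac{|\varsigma|\sqrt n\,|h||h'|}{k^2}+\frac{|h|^4+|h'|^4}{4k^3}\le(1+\delta_n)\frac{\varsigma^2}{2}+\delta_n.$$

By (T2), the exponential of the right side of (E3) has conditional mean at most $\exp\big(C\sum_b(\theta_b+\delta_n)\big)\le C$. This proves (E2).

**Step 3: conclusion.** The joint law of the data, $x^*$ and a replica $x'$ has density $\ell(x^*)\ell(x')/Z$ with respect to $\mathbb Q\otimes dx^*\otimes dx'$. By Lemma 2,

$$\mathbb E_{\mathbb Q}[\ell(x)\ell(x')\mid\mathcal F]=\bar\ell(x)\,\bar\ell(x')\,e^{n\mathcal C(x,x')}.$$

Therefore, by (E2),

$$\mathbb P\big(Z>B\bar Z/2,\ \mathcal E,\ (x^*,x')\in\mathcal A\big)\le\frac2B\,\mathbb E_{\mathbb Q}\Big[\frac{\mathbb 1_{\mathcal E}}{\bar Z}\iint_{\mathcal A}\ell(x)\ell(x')\,dx\,dx'\Big]\le\frac CB\,\mathbb E_{\mathbb Q}\bar Z\le\frac CB.$$

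By Lemmas 4 and 5, both $\mathcal E$ and $\{(x^*,x')\in\mathcal A\}$ hold w.o.p. Step 1 completes the proof. ∎

## Appendix F: Analysis of Algorithm 1

### 1. The last level

Parametrize $\mathcal K(y)$ by

$$x_b=\sqrt{1-|h_b|^2}\,\frac{y_b}{|y_b|}+h_b,\qquad h_b\perp y_b,\quad|h_b|\le\frac12.$$

In these coordinates, $\langle y,x\rangle$ has Hessian at most $-(n\Gamma/2)\,\mathbb I$. For regular $H$, the Hessians of $H$ and of the log-Jacobian have norm at most $Cn$. The density is thus log-concave on a product of balls, and (T3) applies.

Under $\mathbb P$, we have $x^*\in\mathcal K(y)$ w.o.p. Since $\hat Z_{k_*}/Z_{k_*}$ is the posterior probability of $\mathcal K(y)$, it follows that $Z_{k_*}\le2\hat Z_{k_*}$ w.o.p.

### 2. Typical couplings

Let $\rho_k$ be the centred Gaussian law of the first $k$ increments. Let $\mathbb P_H$ be the planted law of the increments and of $x^*$, given $H$. It has density $\ell(x^*)/Z_0$ with respect to $\rho_{k_*}\otimes dx^*$. Its marginal on $x^*$ is $P_0$, and its marginal on the first $k$ increments is $(Z_k/Z_0)\rho_k$.

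Put $B=n^{2A+12}$. Call a full stack *good* if

$$Z_k\le B\min\{\hat Z_{k-1},\hat Z_k\}\qquad\text{for all }1\le k\le k_*.$$

The mean of $Z_k/Z_{k-1}$ under $\mathbb P$ is a posterior average of $\exp\big(n\sum_b(\gamma_b^{(k)}-\gamma_b^{(k-1)})\langle x_b,x_b'\rangle\big)$. By (6), it is at most $e$. By Markov's inequality and Lemma 7, the bounds $Z_k\le\frac12\sqrt B\,Z_{k-1}$ and $Z_k\le\sqrt B\,\hat Z_k$ hold for all $k\ge1$, except with probability $O(n^{-A-3})$. When $Z_0\le2$, they imply that the stack is good.

Markov's inequality, Lemma 6 and the first part of Lemma 7 now show the following. With probability $1-o(1)$ over the original couplings, $H$ is regular and

$$\tfrac12\le Z_0\le2,\qquad\sum_k\int\hat Z_k\,d\rho_k\le B,\qquad\mathbb P_H\big(\text{the stack is good and }x^*\in\mathcal K(y)\big)\ge1-n^{-A-1}. \tag{F1}$$

Fix such an $H$.

### 3. Proof of Theorem 1

We first assume that the weights $\hat Z_k$ and the final sample are computed exactly. Step 3 of the algorithm defines a Markov kernel $P$ on stacks. It is reversible for the measure $\pi=\sum_k\hat Z_k\rho_k$. The empty stack $o$ has mass $1$, and the total mass is at most $B$. The Dirichlet form is

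$$\mathcal D(\psi)=\frac12\sum_{k=1}^{k_*}\int(\psi_k-\psi_{k-1})^2\min\{\hat Z_{k-1},\hat Z_k\}\,d\rho_k,$$

where $\psi_k$ is the value of $\psi$ on the first $k$ increments.

By reversibility, the state at which a run stops has law $h\pi$, with

$$h=\eta\sum_{i\ge0}(1-\eta)^iP^i\mathbb 1_o.$$

The value of $h$ at a stack is the probability that a run started there stops at $o$. By the Markov property, $h\le h(o)$. Since $\int h\,d\pi=1$, we also have $h(o)\ge1/B$.

Pair the identity $h-(1-\eta)Ph=\eta\mathbb 1_o$ with $h$ in $L^2(\pi)$. This gives $(1-\eta)\mathcal D(h)\le\eta\,h(o)$. So for $\eta\le1/2$, the function $\psi=h/h(o)$ satisfies

$$0\le\psi\le1,\qquad\psi_0=1,\qquad\mathcal D(\psi)\le2\eta B.$$

By Cauchy–Schwarz along the stack, the definition of a good stack, and (F1),

$$\mathbb E_{\mathbb P_H}\big[(1-\psi_{k_*})^2\mathbb 1_{\rm good}\big]\le k_*\sum_k\mathbb E_{\mathbb P_H}\big[(\psi_k-\psi_{k-1})^2\mathbb 1_{\rm good}\big]\le4k_*B\,\mathcal D(\psi)\le8k_*B^2\eta.$$

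Choose $\eta=n^{-2A-2}/(8k_*B^2)$. The weight $\psi_{k_*}\mathbb 1_{x^*\in\mathcal K(y)}$ lies in $[0,1]$, and its mean under $\mathbb P_H$ is at least $1-2n^{-A-1}$.

Given that a run stops at level $k_*$, the joint law of its stack and its output is exactly $\mathbb P_H$ reweighted by this weight. The output is therefore within total variation $2n^{-A-1}$ of $P_0$.

A run stops at level $k_*$ with probability at least $h(o)Z_0/2\ge1/(4B)$. Hence, w.o.p., the algorithm ends within $nB$ runs of length at most $n/\eta$ each, and all the fields it meets are polynomially bounded.

By (T3), every acceptance probability and the final sample can be computed in polynomial time to any inverse-polynomial accuracy. The implemented algorithm, cut off after $n^C$ operations, can thus be coupled to the exact one except with probability $n^{-A-1}$. ∎

## Appendix G: Slow relaxation of Langevin dynamics

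Let $X_1,\dots,X_N$, with $N=\lfloor L/w\rfloor$, be the cells. Call $X_k$ *interior* if $1<k<N$. Put

$$d_k(x,x')^2=\frac1w\sum_{b\in X_k}|x_b-x_b'|^2,\qquad\varrho=\frac1{4\sqrt p}.$$

Let $\mathcal N_k(x)$ be the set of configurations $x'$ with $d_j(x,x')\le2\varrho$ for $j=k-1,k,k+1$. For $x'\in\mathcal N_k(x)$, let $h(x')$ equal $x'-x$ on $X_k$ and zero elsewhere.

We say that $x$ is *trapped* if, for every interior cell,

$$\sum_{b\in X_k}\Big|\frac1n\nabla_bH(x)-\beta^2p\,x_b\Big|^2\le4\beta^2pw,\qquad\sup_{x'\in\mathcal N_k(x)}\langle h(x'),\nabla H(x')\rangle\le C_0\,\beta nw. \tag{G1}$$

Gradients here are Euclidean. In this appendix, $C_0$ and $C_1$ are absolute constants, and $C_1$ may change from line to line.

**Lemma 8.** *For a suitable $C_0$, the configuration $x^*$ is trapped with $\mathbb P$-probability at least $1-CLe^{-cn}$.*

*Proof.* Write $x=x^*$, and let $H^\circ$ be the noise part of $H$. At a site of an interior cell, $s_b(\mathbf 1)=\beta^2p$. The vector in the first condition of (G1) is therefore $\nabla_bH^\circ(x)/n$. It is centred Gaussian with covariance $(\beta^2p\,\mathbb I+O(1)x_bx_b^\top)/n$, which gives the first condition.

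For the second condition, the planted part is $n\sum_{b\in X_k}s_b(x\cdot x')\langle h_b,x_b\rangle$. All the window overlaps involved are positive, and $\langle h_b,x_b\rangle=-|h_b|^2/2$. So this part is at most zero.

With $\Theta(a)=a^{\otimes p}$, the noise part is

$$Y(x')=\beta\sqrt n\sum_z\big\langle G_z^\circ,\ D\Theta(x'^{(z)})[h^{(z)}]\big\rangle,$$

where the sum runs over the windows that meet $X_k$. We bound its increments.

Take $x',x''\in\mathcal N_k(x)$ and one such window. Let $u=x'^{(z)}-x''^{(z)}$, and let $\tilde u$ be its restriction to $X_k$. Interpolate linearly between $x'$ and $x''$, and let $a$ and $\tilde h$ be the interpolated values of $x'^{(z)}$ and $h^{(z)}$.

The vectors $u$, $\tilde h$ and $a-x^{(z)}$ have norm at most $C_1p^{-1/2}$. Because the blocks of $x,x',x''$ have unit norm,

$$|\langle\tilde h,a\rangle|\le\frac{C_1}{p},\qquad|\langle u,a\rangle|,\ |\langle\tilde u,a\rangle|\le\frac{|u|^2}{2}\le\frac{C_1|u|}{\sqrt p}.$$

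Differentiating $\langle\Theta(a),\Theta(a')\rangle=\langle a,a'\rangle^p$, and using $|a|\le1$, we get

$$|D\Theta(a)[\tilde u]|^2\le p|\tilde u|^2+p^2\langle\tilde u,a\rangle^2\le C_1p|u|^2,$$

$$|D^2\Theta(a)[\tilde h,u]|^2\le C_1\big(p|\tilde h|^2+p^2\langle\tilde h,a\rangle^2\big)\big(p|u|^2+p^2\langle u,a\rangle^2\big)\le C_1p|u|^2.$$

These two vectors add up to the derivative of $D\Theta(a)[\tilde h]$ along the interpolation. Summing over the windows,

$$\mathbb E\big(Y(x')-Y(x'')\big)^2\le C_1\beta^2np\,|x'-x''|^2,$$

with the norm taken over the three cells.

The index set lies in a ball of radius $\varrho\sqrt{12w}$ in dimension $3wn$. The Sudakov–Fernique inequality gives $\mathbb E\sup Y\le C_1\beta nw$. Since $Y(x)=0$, the variance of $Y$ is at most $C_1\beta^2nw$. Gaussian concentration finishes the proof. ∎

**Lemma 9.** *Let $\beta\ge32(C_0+1)$. If $x$ and $x'$ are trapped, $X_k$ is interior and $x'\in\mathcal N_k(x)$, then $d_k(x,x')\le\varrho$.*

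*Proof.* We have $\langle h,x'\rangle=|h|^2/2$ and $|h|\le2\varrho\sqrt w$. Use the first condition of (G1) for $x'$ and the second for $x$:

$$\frac{\beta^2p}{2}|h|^2\le\frac1n\langle h,\nabla H(x')\rangle+2\beta\sqrt{pw}\,|h|\le(C_0+1)\beta w.$$

Hence $d_k^2=|h|^2/w\le2(C_0+1)/(\beta p)\le\varrho^2$. ∎

**Proof of Theorem 2.** Let $T_0$ be the temperature at which $\beta=32(C_0+1)$. Put $l_*=\lfloor N/4\rfloor$, and let $x^0,\dots,x^{2^{l_*}}$ be the states of the dynamics at equally spaced times from $0$ to $t$. The spacing is at most $2c$.

Each $x^i$ has law $P_0$. By Lemma 8,

$$\mathbb E_{\mathbb Q}\big[\mathbb 1_{Z_0\ge1/2}\,P_0(x\text{ is not trapped})\big]\le CLe^{-c'n}.$$

For regular $H$, the overlap of $x_b(\cdot)$ with a fixed unit vector has drift at most $C$ and quadratic variation at rate at most $2/n$. So for small $c$, one time step moves some block by more than $\varrho$ with probability at most $CLe^{-c'n}$.

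Now use Lemma 6 and a union bound over the $2^{l_*}\le\exp(n^{1/10})$ steps. With probability $1-o(1)$, all the $x^i$ are trapped, and $d_k(x^i,x^{i+1})\le\varrho$ for all $i$ and $k$.

On this event we claim that, for $0\le l\le l_*$,

$$d_k(x^i,x^j)\le\varrho\qquad\text{whenever }|i-j|\le2^l\text{ and }l<k\le N-l.$$

This holds for $l=0$. Suppose that it holds for $l$, and let $|i-j|\le2^{l+1}$. The triangle inequality through an intermediate index gives distance at most $2\varrho$ on the same cells. Lemma 9 improves this to $\varrho$ on all of them except the two extreme ones, which is the claim for $l+1$. Each doubling of the time thus frees at most one cell at each end.

For $l=l_*$ the claim covers the middle cell. The overlap between $x(0)$ and $x(t)$ on that cell is therefore at least $1-\varrho^2/2>0.9$. The statement on independent samples follows from Lemma 5 with $t\to-\infty$, together with Lemma 6. ∎
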